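# ERROR ACCUMULATION IN NEWTON-GMRES WITH MONTE CARLO JACOBIAN-VECTOR PRODUCTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many GMRES iterations a fixed number of Monte Carlo trials per Jacobian-vector product can support. For independent unbiased products with a fourth moment bound, and GMRES without restarts, we find the exact worst-case amplification of the errors in the small-noise limit. With trials of unit relative variance and a tight linear tolerance, $n$ trials per product support asymptotically $n\log n$ iterations, and in general no more. Deterministic errors of the same size can be fatal after $n$ iterations. We deduce a sharp threshold on the number of trials for which steps that pass the GMRES termination test make the nonlinear iteration track r-linear convergence. If the error covariances are dominated by one matrix of small trace, the attainable accuracy does not depend on the number of iterations.

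**Key words.** JFNK methods, Monte Carlo simulation, inexact GMRES, martingales

**AMS subject classifications.** 65H10, 65F10, 65C05, 60G42

## 1. Introduction.

This paper concerns Jacobian-free Newton-Krylov (JFNK) methods for

$$F(u)=0,\qquad u\in R^N, \tag{1.1}$$

when residuals and Jacobian-vector products are available only from Monte Carlo (MC) simulations. Motivated by neutron transport [18], Willert, Chen, and Kelley [17] showed that such an iteration tracks r-linear convergence, with high probability, for a prescribed number of steps. The number of trials for the residual must grow, but the number $N_J$ of trials in a Jacobian-vector product can stay fixed. Their proof uses the continuity of GMRES in its data and does not say how $N_J$ must depend on the limit $K_L$ on the number of Krylov iterations. They advise keeping $K_L$ small, because the theory of inexact Krylov methods shows that errors in the products can accumulate.

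That theory [2, 7, 8, 15, 16] is deterministic, whereas MC errors typically have mean zero. We ask whether such errors accumulate too, and how large $K_L$ can be for a given $N_J$.

Let $\sigma^2=\nu^2/N_J$ bound the mean square error of a product, measured after multiplication by the inverse Jacobian. Set $t=K_L\sigma^2$ and define $\Phi(t)\ge1$ by

$$2\log\Phi(t)+\Phi(t)^{-2}=1+t,\qquad\text{so that}\qquad \mathrm e^{t/2}\le\Phi(t)\le \mathrm e^{(1+t)/2}. \tag{1.2}$$

If the residual computed by GMRES is negligible at termination, the worst-case relative error in the Newton step is as follows.

| Errors in the products | Relative error in the step | Reference |
|---|---|---|
| arbitrary, of norm at most $\sigma$ | $\sqrt t/(1-\sqrt t)$, for $t<1$ | § 2.2 |
| unbiased, with a fourth moment bound | $\sigma\,\Phi(t)$ | Theorems 3.1 and 5.1 |
| unbiased, with covariances below one matrix of small trace $\tau$ | $O(\sqrt\tau)$ in probability, for every $K_L$ | Theorem 3.3 |

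The first row is standard. The second is our main result. It holds in the root mean square sense, up to a factor $1+o(1)$ and outside an event of probability $o(1)$, as $\sigma\to0$ with $t\le\log\sigma^{-2}-4\log\log\sigma^{-2}$. For bounded $t$ it removes a factor $\sqrt{K_L}$ from the first row, and it remains valid far beyond $t=1$.

For the nonlinear iteration with forcing term $\eta$, the resulting threshold is

$$N_J\sim\frac{\nu^2K_L}{\log\min(K_L,\eta^{-2})}\qquad\text{as } K_L\to\infty \text{ and } \eta\to0. \tag{1.3}$$

Above it, steps that pass the GMRES termination test track r-linear convergence with high probability (Theorem 4.1). Below it, such a step can increase the error with high probability, even if the Jacobian is orthogonal (Corollary 5.2).

Martingale cancellation is familiar in probabilistic rounding error analysis [6, 10]. McLaughlin, Holton, and Choi [13] use it to keep a preconditioned perturbation below one in norm. In our problem that norm can really be $\sqrt t>1$, so we follow a determinant instead. Chen, Greenbaum, and Trogdon [5] find the limiting GMRES residuals for the identity plus a Gaussian matrix. Here the matrix is arbitrary, and the law of each error may depend on the Krylov vector, hence on all earlier errors.

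We assume exact arithmetic and no restarts. Our assumptions on the products are stronger than the tail bound used in [17], which allows bias. We estimate the error at termination, and do not estimate how fast the computed residual falls.

In § 2 we collect the deterministic facts. We prove the error estimates in § 3 and the tracking theorems in § 4. In § 5 we give examples which show sharpness.

## 2. Solver Preliminaries.

We use the Euclidean norm $\|\cdot\|$. A change of basis covers weighted inner products. We write $\|\cdot\|_F$ for the Frobenius norm and $\kappa(\cdot)$ for the condition number.

### 2.1. The Nonlinear Iteration.

**Assumption 2.1.** *$F(u^*)=0$, $F'(u^*)$ is nonsingular, and $F'$ has Lipschitz constant $\gamma$ on a closed ball $\mathcal B$ about $u^*$ of radius less than $1/(2\gamma\|F'(u^*)^{-1}\|)$.*

Let $e=u-u^*$ and $\kappa_*=\kappa(F'(u^*))$. The standard estimates [12] for $u\in\mathcal B$ are

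$$\|F'(u)^{-1}\|\le2\|F'(u^*)^{-1}\|,\quad \kappa(F'(u))\le3\kappa_*,\quad \|e-F'(u)^{-1}F(u)\|\le\gamma\|F'(u^*)^{-1}\|\|e\|^2. \tag{2.1}$$

Fix $u_0\in\mathcal B\setminus\{u^*\}$ and let $r_{Newton}=\gamma\|F'(u^*)^{-1}\|\|e_0\|$. Fix $r\in(r_{Newton},1)$ and set

$$\theta=\frac{r-r_{Newton}}3,\qquad \epsilon_F=\frac{\theta\|e_0\|}{2\|F'(u^*)^{-1}\|}.$$

**LEMMA 2.1.** *Let Assumption 2.1 hold. Suppose that $\|e_n\|\le r^n\|e_0\|$ and $\|\tilde F_n-F(u_n)\|\le\epsilon_Fr^n$. Let $s^*=-F'(u_n)^{-1}\tilde F_n$. If $\|s-s^*\|\le\theta\|s^*\|$, then $u_{n+1}=u_n+s$ satisfies $\|e_{n+1}\|\le r^{n+1}\|e_0\|$.*

*Proof.* By (2.1), $\|e_n+s^*\|\le(r_{Newton}+\theta)r^n\|e_0\|$. Hence $\|s^*\|\le2r^n\|e_0\|$ and $\|e_{n+1}\|\le(r_{Newton}+3\theta)r^n\|e_0\|$. □

### 2.2. GMRES with Inexact Products.

Let $A$ be nonsingular, $b\ne0$, $x^*=A^{-1}b$, and $\eta\in[0,1)$. GMRES [14] starts from $x_0=0$ and $v_1=b/\|b\|$. At step $j$ it receives

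$$w_j=Av_j+\xi_j .$$

It chooses $y\in R^j$ to minimize the norm of the *computed residual* $\tilde r_j=b-\sum_{i\le j}y_iw_i$ and sets $x_j=\sum_{i\le j}y_iv_i$. It stops if $\|\tilde r_j\|\le\eta\|b\|$, if $w_j\in\operatorname{span}(v_1,\dots,v_j)$, or if $j=K_L$. Otherwise it orthonormalizes $w_j$ against $v_1,\dots,v_j$ to obtain $v_{j+1}$.

Let $m$ be the last step, $x=x_m$, and $\tilde r=\tilde r_m$. We say that GMRES *succeeds* if $\|\tilde r\|\le\eta\|b\|$. In that case

$$\|A^{-1}\tilde r\|\le\kappa(A)\,\eta\,\|x^*\|. \tag{2.2}$$

Set $v_j=\xi_j=0$ for $j>m$, and define

$$\zeta_j=A^{-1}\xi_j,\qquad M_j=\sum_{i\le j}\zeta_iv_i^T,\qquad M=M_m .$$

As is well known [3, 15], the iteration is exact GMRES for the matrix $A(I+M)$.

**LEMMA 2.2.** *If $I+M$ is nonsingular, then*

$$x-x^*=-(I+M)^{-1}\left(A^{-1}\tilde r+Mx^*\right). \tag{2.3}$$

*If in addition $K_L=N$, then GMRES succeeds.*

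*Proof.* Since $w_j=A(I+M)v_j$, we have $\tilde r=b-A(I+M)x$, which is (2.3). If $K_L=N$ and GMRES does not succeed, then $w_1,\dots,w_m$ lie in $\operatorname{span}(v_1,\dots,v_m)$. They are linearly independent, so their span contains $b$ and $\tilde r=0$, a contradiction. □

If we know only that $\|\zeta_j\|\le\sigma$, then $\|M\|\le\sqrt t$, and for $t<1$

$$\|x-x^*\|\le\frac{\|A^{-1}\tilde r\|+\sqrt t\,\|x^*\|}{1-\sqrt t}. \tag{2.4}$$

Equality can occur. Let $N=K_L$ and $\eta=0$. Let $A$ be upper Hessenberg with positive subdiagonal, with $b$ the first coordinate vector and $x^*=(1,\dots,1)^T$. The errors $\xi_j=-\sigma b/\sqrt N$ leave the Arnoldi vectors unchanged and give $x=x^*/(1-\sqrt t)$.

## 3. Monte Carlo Products and Error Accumulation.

### 3.1. Notation and Accuracy Assumptions.

Following [17], $\tilde F(u,N_{MC})$ and $J_p(u,v,N_J)$ denote simulated values of $F(u)$ and $F'(u)v$. The last argument is the number of trials. Every call uses fresh, independent random numbers. For the residual we keep the hypothesis of [17].

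**Assumption 3.1.** *There is a function $c_F$ such that, for all $u\in\mathcal B$ and $\delta>0$, the inequality $\|\tilde F(u,N_{MC})-F(u)\|\le c_F(\delta)/\sqrt{N_{MC}}$ holds with probability at least $1-\delta$.*

For the products we use one of two assumptions on the relative error

$$\zeta=F'(u)^{-1}\big(J_p(u,v,N_J)-F'(u)v\big).$$

**Assumption 3.2.** *There are $\nu>0$ and $\mu\ge1$ such that, with $\sigma^2=\nu^2/N_J$, for all $u\in\mathcal B$ and unit vectors $v$,*

$$E\zeta=0,\qquad E\|\zeta\|^2\le\sigma^2,\qquad E\|\zeta\|^4\le\mu\sigma^4. \tag{3.1}$$

Suppose that one unbiased trial has second and fourth moments at most $\nu^2$ and $\mu_0\nu^4$. Expanding the fourth power shows that the average of $N_J$ independent trials satisfies (3.1) with $\mu=\max(3,\mu_0)$.

**Assumption 3.3.** *There is $\bar\nu>0$ such that for each $u\in\mathcal B$ there is a matrix $\Sigma$, independent of $v$, with $\operatorname{tr}\Sigma\le\bar\nu^2/N_J$ and*

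$$E\zeta=0,\qquad E\zeta\zeta^T\preceq\Sigma\qquad\text{for all unit vectors } v. \tag{3.2}$$

If (3.1) holds and the covariance does not depend on $v$, we may take $\bar\nu=\nu$. Collision tallies give another example. Let $F'=I-T$, where $0\le T_{ij}\le c/N$ and the column sums are at most one. A trial starts a particle in a uniformly random cell $j$, moves it to cell $i$ with probability $T_{ij}$, and scores there $N$ times the $j$th entry of $v$. The score has mean $Tv$ and second moment matrix at most $cI$. So we may take $\bar\nu^2=c\|(F')^{-1}\|_F^2$.

In the rest of this section $A=F'(u)$ and $b$ are fixed, and $\mathcal F_j$ is generated by the first $j$ products. Then $v_j$ is $\mathcal F_{j-1}$-measurable, and $\zeta_j$ satisfies (3.1) or (3.2) conditionally on $\mathcal F_{j-1}$.

### 3.2. The General Estimate.

**THEOREM 3.1.** *Let (3.1) hold, let $t=K_L\sigma^2$, and let $0<\varepsilon\le1$. There is a random variable $Z\ge0$ with $EZ^2\le1$ such that, except on an event of probability at most*

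$$C\mu\,\varepsilon^{-4}\,\sigma^2\,t(1+t)^2\,\mathrm e^{t}, \tag{3.3}$$

*the matrix $I+M$ is nonsingular and*

$$\|x-x^*\|\le(1+\varepsilon)\,\Phi(t+\varepsilon)\left(\|A^{-1}\tilde r\|+\sigma Z\|x^*\|\right). \tag{3.4}$$

*Here $C$ is an absolute constant.*

For fixed $\mu$ and $\varepsilon$, (3.3) tends to zero as $\sigma\to0$, uniformly for $t\le\log\sigma^{-2}-4\log\log\sigma^{-2}$.

The proof uses a version of classical determinant bounds for the inverse [4, 9, 11]. Let $\phi(\lambda)=\lambda-1-\log\lambda$. This function is nonnegative, decreases on $(0,1]$, and satisfies $\phi(\Phi(t)^{-2})=t$.

**LEMMA 3.2.** *Let $Y$ be nonsingular with column norms $c_j$, and let $H=\log\big(\prod_jc_j^2/(\det Y)^2\big)$. Then $\|Y^{-1}\|\le\Phi(H)/\min_jc_j$.*

*Proof.* Scale the columns to unit length. The squared singular values $\lambda_i$ of the scaled matrix have mean $1$ and product $\mathrm e^{-H}$, so $\sum_i\phi(\lambda_i)=H$. Hence the smallest is at least $\Phi(H)^{-2}$. Undoing the scaling gives the result. □

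*Proof of Theorem 3.1.* The vector $Mx^*=\sum_j(v_j^Tx^*)\zeta_j$ is a sum of martingale differences. By Bessel's inequality,

$$E\|Mx^*\|^2\le\sigma^2E\sum_j(v_j^Tx^*)^2\le\sigma^2\|x^*\|^2 .$$

Set $Z=\|Mx^*\|/(\sigma\|x^*\|)$. In view of (2.3), it remains to bound $\|(I+M)^{-1}\|$ by $L=(1+\varepsilon)\Phi(t+\varepsilon)$.

Define

$$\beta_j=v_j^TM_{j-1}(I+M_{j-1})^{-1}\zeta_j$$

if $I+M_{j-1}$ has an inverse of norm at most $L$, and $\beta_j=0$ otherwise. The $\beta_j$ are martingale differences, and

$$E[\beta_j^2\mid\mathcal F_{j-1}]\le\sigma^2L^2\|M_{j-1}^Tv_j\|^2\le\sigma^2L^2\sum_{i<j}(\zeta_i^Tv_j)^2 .$$

The $v_j$ are orthonormal, however they depend on the earlier errors. Summing over $j$ and applying Bessel's inequality to each $\zeta_i$ gives the key estimate

$$E\sum_j\beta_j^2\le\sigma^2L^2\,E\sum_i\|\zeta_i\|^2\le\sigma^2L^2t. \tag{3.5}$$

Let $\delta=\varepsilon/(7(1+t))\le1/7$, and consider the event

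$$\max_j\|\zeta_j\|\le\delta,\qquad \sum_j\|\zeta_j\|^2\le t+\delta,\qquad \max_k\Big|\sum_{j\le k}\beta_j\Big|\le\delta,\qquad \sum_j\beta_j^2\le\delta^2. \tag{3.6}$$

The first condition fails with probability at most $\mu\sigma^2t/\delta^4$, by Markov's inequality. The second fails with probability at most $\mu\sigma^2t/\delta^2$, by Chebyshev's inequality for the martingale with differences $\|\zeta_j\|^2-E[\|\zeta_j\|^2\mid\mathcal F_{j-1}]$. Each of the last two fails with probability at most $\sigma^2L^2t/\delta^2$, by (3.5) and the inequalities of Doob and Markov. Since $L^2\le4\mathrm e^{2+t}$ and $(1+t)^2\le2\mathrm e^t$, the total is bounded by (3.3).

We now assume (3.6) and show by induction that $\|(I+M_k)^{-1}\|\le L$ for $0\le k\le m$. This is clear for $k=0$. Suppose that it holds for all indices less than $k$. For $1\le j\le k$ put

$$a_j=v_j^T\zeta_j,\qquad q_j=\frac{\beta_j}{1+a_j}.$$

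Then $|a_j|\le\delta$ and $|q_j|\le1/6$. The identity $(I+X)^{-1}=I-X(I+X)^{-1}$ gives

$$\frac{\det(I+M_j)}{\det(I+M_{j-1})}=1+v_j^T(I+M_{j-1})^{-1}\zeta_j=1+a_j-\beta_j=(1+a_j)(1-q_j).$$

In particular $I+M_k$ is nonsingular.

Write $I+M_k$ in an orthonormal basis that begins with $v_1,\dots,v_k$. Its first $k$ columns have norms $c_j=\|v_j+\zeta_j\|$, and the others have norm one. We have

$$(1-\delta)^2\le c_j^2\le(1+a_j)^2+\|\zeta_j\|^2 .$$

Since $-\log(1-q)\le q+q^2$ for $|q|\le1/2$, the quantity $H$ of Lemma 3.2 satisfies

$$H\le\sum_{j\le k}\frac{\|\zeta_j\|^2}{(1-\delta)^2}+2\sum_{j\le k}q_j+2\sum_{j\le k}q_j^2 .$$

The first sum is at most $(t+\delta)(1+3\delta)\le t+3\delta(1+t)$. Also $\sum q_j^2\le(7\delta/6)^2\le\delta/5$. From $q_j=\beta_j-a_jq_j$ and the Cauchy-Schwarz inequality,

$$\sum_{j\le k}q_j\le\delta+\tfrac76\,\delta\sqrt{t+\delta}\le\tfrac53\,\delta(1+t).$$

Hence $H\le t+7\delta(1+t)=t+\varepsilon$. Lemma 3.2 gives $\|(I+M_k)^{-1}\|\le\Phi(t+\varepsilon)/(1-\delta)\le L$, which completes the induction. □

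### 3.3. Dominated Covariances.

Under (3.2) the exponential growth disappears, and no fourth moment is needed.

**THEOREM 3.3.** *Let (3.2) hold, let $\omega\in(0,1)$, and suppose that $\tau=\operatorname{tr}\Sigma\le\omega/16$. For every $N$ and $K_L$, with probability at least $1-\omega$, the matrix $I+M$ is nonsingular and*

$$\|x-x^*\|\le\Big(1+7\sqrt{K_L\tau/\omega}\Big)\|A^{-1}\tilde r\|+4\sqrt{\tau/\omega}\,\|x^*\|. \tag{3.7}$$

*Proof.* We compare $M$ with a Gaussian matrix by replacing one error at a time, as in Lindeberg's method. Let

$$D(X)=\det(I+X),\qquad Q(X)=\operatorname{adj}(I+X),\qquad R(X)=Q(X)X=D(X)I-Q(X).$$

Let $f(X)$ be any array whose entries are linear combinations of minors of $I+X$. Then $z\mapsto f(X+zv^T)$ is affine. So, if $z$ is centered with covariance at most $\Sigma$ and $g\sim\mathcal N(0,\Sigma)$,

$$\|f(X)\|_F^2\le E\|f(X+zv^T)\|_F^2\le E\|f(X+gv^T)\|_F^2 . \tag{3.8}$$

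Let $\Gamma$ have independent $\mathcal N(0,\Sigma)$ columns and be independent of the simulations. Set

$$P_j=I-\sum_{i\le j}v_iv_i^T,\qquad G_j(f)=E\big[\|f(M_j+\Gamma P_j)\|_F^2\mid\mathcal F_j\big].$$

We have $\Gamma P_{j-1}=\Gamma P_j+(\Gamma v_j)v_j^T$. Given $\mathcal F_{j-1}$, on the event $j\le m$, the quantities $\Gamma P_j$, $\Gamma v_j$, and $\zeta_j$ are independent, and $\Gamma v_j\sim\mathcal N(0,\Sigma)$. The second inequality in (3.8) therefore shows that $G_j(f)$ is a supermartingale. Repeated use of the first shows that $G_j(f)\ge\|f(M_j)\|_F^2$. Thus

$$E\big[\|f(M)\|_F^2\mid\mathcal F_j\big]\le G_j(f),\qquad EG_j(f)\le E\|f(\Gamma)\|_F^2 . \tag{3.9}$$

In the first of these inequalities the coefficients of $f$ may be $\mathcal F_j$-measurable.

We compute the Gaussian moments by expanding in uncorrelated minors, as in [1]. Choose orthonormal coordinates with $\Sigma=\operatorname{diag}(\lambda_i)$ and write $\lambda_S=\prod_{i\in S}\lambda_i$. Then $D(\Gamma)-1$ is the sum of the principal minors of $\Gamma$ over nonempty index sets $S$. Each is linear in each of the independent centered rows indexed by $S$. So the minors are uncorrelated, with second moments $|S|!\,\lambda_S$.

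By Cramer's rule, the $i$th entry of $R(\Gamma)z$ is the sum of the same minors over $S\ni i$, with column $i$ of $\Gamma$ replaced by $\Gamma z$. These terms are again uncorrelated. Their second moments are at most $|S|!\,\lambda_S\|z\|^2$, because the entries of $z$ indexed by $S\setminus\{i\}$ can be set to zero, which makes the columns independent. Since $\sum_{|S|=p}p!\,\lambda_S\le\tau^p$,

$$E(D(\Gamma)-1)^2\le\frac{\tau}{1-\tau},\qquad E\|R(\Gamma)z\|^2\le\frac{\tau\|z\|^2}{(1-\tau)^2},\qquad E\|Q(\Gamma)z\|^2\le4\|z\|^2 . \tag{3.10}$$

The third bound follows from the first two. By (3.9), all three hold with $M$ in place of $\Gamma$.

Next, $\|R(M)\|_F^2=\sum_j\|R(M)v_j\|^2$. The Sherman-Morrison formula gives the polynomial identity $Q(X+zv^T)z=Q(X)z$, so

$$R(M_j+\Gamma P_j)v_j=Q(M_j+\Gamma P_j)\zeta_j=Q(M_{j-1}+\Gamma P_j)\zeta_j .$$

Apply (3.9) with $f(X)=R(X)v_j$, and then use (3.2) and (3.8)–(3.10):

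$$E\|R(M)v_j\|^2\le E\|Q(M_{j-1}+\Gamma P_j)\Sigma^{1/2}\|_F^2\le EG_{j-1}(Q\Sigma^{1/2})\le E\|Q(\Gamma)\Sigma^{1/2}\|_F^2\le4\tau .$$

By Markov's inequality, each of the bounds

$$|D(M)-1|\le\tfrac12,\qquad \|R(M)x^*\|^2\le\frac{4\tau}{\omega}\|x^*\|^2,\qquad \|R(M)\|_F^2\le\frac{12K_L\tau}{\omega}$$

fails with probability at most $\omega/3$. When all three hold, (3.7) follows from (2.3), since $(I+M)^{-1}M=R(M)/D(M)$ and $(I+M)^{-1}=I-R(M)/D(M)$. □

## 4. The Algorithm and Tracking Theorems.

We consider $K$ steps of Algorithm JFNK-MC of [17], without restarts. A zero right side gives $s=0$ and counts as a success.

> **JFNK-MC**$(u_0,N_{MC},N_J,N_{inc},\eta,K_L,K)$
>
> For $n=0,\dots,K-1$:
>
> 1. Simulate $\tilde F_n=\tilde F(u_n,N_{MC})$.
> 2. Compute $s$ as in § 2.2, with $b=-\tilde F_n$ and products $J_p(u_n,\cdot,N_J)$.
> 3. Set $u_{n+1}=u_n+s$ and $N_{MC}\leftarrow\lceil N_{inc}N_{MC}\rceil$.

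Given $\omega\in(0,1)$, we manage the residuals as in [17]. The initial $N_{MC}$ and the factor $N_{inc}$ satisfy

$$N_{MC}\ge\big(c_F(\omega/(2K))/\epsilon_F\big)^2,\qquad N_{inc}\ge r^{-2}. \tag{4.1}$$

**THEOREM 4.1.** *Let Assumptions 2.1, 3.1, and 3.2 hold, together with (4.1), and let $\varepsilon>0$. There is $\ell_0$, depending only on $\varepsilon$, $K$, $\omega$, $\mu$, $\theta$, and $\kappa_*$, with the following property. If*

$$\ell\equiv\log\min(K_L,\eta^{-2})\ge\ell_0\qquad\text{and}\qquad N_J\ge(1+\varepsilon)\frac{\nu^2K_L}{\ell}, \tag{4.2}$$

*then, with probability at least $1-\omega$,*

- *$\|e_n\|\le r^n\|e_0\|$ for every $n\le K$ such that the first $n$ linear solves succeed, and*
- *if $K_L=N$, all $K$ linear solves succeed.*

*Proof.* The bounds (3.1) remain true if $\sigma$ is increased. So we may take $\sigma^2=\ell/((1+\varepsilon)K_L)$ and $t=\ell/(1+\varepsilon)$. Since $K_L\ge\mathrm e^\ell$ and $\eta^2\le\mathrm e^{-\ell}$, for $\ell\ge1$ we have

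$$\max(\sigma^2,\eta^2)\,\mathrm e^t\le\ell\,\mathrm e^{-\varepsilon\ell/(1+\varepsilon)}. \tag{4.3}$$

Suppose that $\|e_n\|\le r^n\|e_0\|$. By (4.1), $\|\tilde F_n-F(u_n)\|\le\epsilon_Fr^n$ except with conditional probability $\omega/(2K)$.

Now condition on $\tilde F_n$ as well, and apply Theorem 3.1 with its parameter $\varepsilon$ equal to one. By (4.3), the probability (3.3) is at most $\omega/(4K)$ for large $\ell$. Moreover $Z\le\sqrt{4K/\omega}$ except with probability $\omega/(4K)$. Outside these events $I+M$ is nonsingular, so the solve succeeds if $K_L=N$. By (2.1), (2.2), and (3.4), a successful solve satisfies

$$\|s-s^*\|\le2\mathrm e^{1+t/2}\big(3\kappa_*\eta+\sigma\sqrt{4K/\omega}\big)\|s^*\| .$$

By (4.3) this is at most $\theta\|s^*\|$ for large $\ell$. Lemma 2.1 and a union bound over the $K$ steps finish the proof. □

Success can be observed during the computation. For full GMRES with $\eta\le N^{-1/2}$ and $N\ge\mathrm e^{\ell_0}$, the theorem says that $(1+\varepsilon)\nu^2N/\log N$ trials per product suffice, with no hypothesis on the convergence of exact GMRES.

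**THEOREM 4.2.** *Let Assumptions 2.1, 3.1, and 3.3 hold, together with (4.1). The conclusions of Theorem 4.1 hold if*

$$\eta\le\frac{\theta}{6\kappa_*}\qquad\text{and}\qquad N_J\ge\frac{8K\bar\nu^2}{\omega\theta^2}\Big(4+21\kappa_*\eta\sqrt{K_L}\Big)^2 .$$

*Proof.* Repeat the previous proof, using Theorem 3.3 with $\omega/(2K)$ in place of $\omega$. The bound on $N_J$ gives $\tau\le\omega/(32K)$. A successful solve then has relative error at most

$$3\kappa_*\eta+\big(4+21\kappa_*\eta\sqrt{K_L}\big)\sqrt{2K\tau/\omega}\le\theta .\qquad\square$$

If also $\eta\le K_L^{-1/2}$, a number of trials independent of $K_L$ is therefore enough.

## 5. Examples.

The examples in this section are worst cases, and we do not suggest that they are typical. We write $k=K_L\ge3$.

### 5.1. Sharpness of the Estimates.

Let $\mathbf e_0,\dots,\mathbf e_k$ be the coordinate vectors of $R^{k+1}$. Define a permutation matrix $A$ by

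$$A\mathbf e_0=\mathbf e_0,\qquad A\mathbf e_j=\mathbf e_{j+1}\quad(1\le j<k),\qquad A\mathbf e_k=\mathbf e_1 .$$

Let $b=\mathbf e_1$, so that $x^*=\mathbf e_k$.

A *coin-tossing simulation* is specified by an odd function $B$ on the unit sphere with $\|B(v)\|\le1$. Each trial returns $Av\pm B(v)$ with a fair sign. Thus $\xi_j=g_jB(v_j)$, where the $g_j$ are independent averages of $N_J$ signs. The bounds (3.1) hold with $\nu=1$ and $\mu=3$.

**THEOREM 5.1.** *Let $N_J\to\infty$ with $t=K_L/N_J=O(\log N_J)$, and let $\eta\in(0,1)$ vary arbitrarily. The simulations below depend on these parameters.*

*(a) There are coin-tossing simulations for which GMRES always succeeds, $\|\tilde r\|$ is as small as we please, and $\|x-x^*\|/(\sigma\Phi(t)\|x^*\|)$ converges in distribution to $|\mathcal N(0,1)|$.*

*(b) If $\liminf\,(t-\log\eta^{-2})>0$, there are coin-tossing simulations for which, with probability tending to one, GMRES succeeds and $\|x-x^*\|>\|x^*\|$.*

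The limit in (a) has second moment one. Hence the factor $\Phi$ in (3.4) cannot be replaced by $c\,\Phi$ for any $c<1$.

*Proof.* We first allow the errors to depend on the past. A *strategy* sets $\xi_j=g_jz_j$, where $z_j\in\operatorname{span}(\mathbf e_1,\dots,\mathbf e_j)$ is a function of $g_1,\dots,g_{j-1}$ and $\|z_j\|\le1$. Under any strategy $v_j=\mathbf e_j$.

*Step 1: every strategy is a limit of simulations.* Fix $k$ and $N_J$, and ignore the termination test. For small $y\in R^{k-1}$, let $v_1=\mathbf e_1$, and for $j<k$ obtain $v_{j+1}$ by orthonormalizing $Av_j+y_j\mathbf e_0$ against $v_1,\dots,v_j$. These vectors are smooth functions of $y$, and induction gives

$$v_j=\mathbf e_j+(y_1+\dots+y_{j-1})\mathbf e_0+O(\|y\|^2).$$

Hence $\partial(\mathbf e_0^Tv_j)/\partial y_i=1+O(\|y\|)$ for $i<j$.

Now set $y_i=h^ig_i$. If two outcomes first differ at an index $i<j$, their values of $\mathbf e_0^Tv_j$ differ by $h^i(g_i-g_i')+O(h^{i+1})$. There are finitely many outcomes. So, for small $h>0$, the pair $\pm v_j$ determines $j$ and $g_1,\dots,g_{j-1}$. We may therefore define

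$$B(\pm v_j)=\pm\Big((1-h)\sum_{i=1}^{j}(\mathbf e_i^Tz_j)v_i+h^j\mathbf e_0\Big),$$

with $B=0$ at all other unit vectors. Orthogonalization removes the first term, so this simulation generates exactly the vectors $v_j$.

As $h\to0$, the $v_j$ and $w_j$ converge to those of the strategy for every outcome. So do $x_j$ and $\tilde r_j$, provided the limiting $w_1,\dots,w_j$ are linearly independent. This is always so for $j<k$.

We will also use that $E\sum_jg_j^4\le3t/N_J$. It implies that

$$\sum_{j\le k}g_j^2-t\to0,\qquad \sum_{j\le k}g_j^4\to0,\qquad (1+t)\max_j|g_j|\to0\qquad\text{in probability.} \tag{5.1}$$

*Step 2: proof of (a).* Let $Y_j$ be the block of $I+M_j$ with indices $1,\dots,j$. Let $\lambda_j$ be its smallest squared singular value and $d_j$ a corresponding unit left singular vector. Choose $z_1=0$ and $z_j=Ad_{j-1}$. Then $Y_1=1$ and

$$Y_j=\begin{pmatrix}Y_{j-1}&g_jd_{j-1}\\0&1\end{pmatrix}.$$

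For $j<k$ we have $w_j\perp b$, and so $\tilde r_j=b$. Since $Y_k$ is nonsingular, $w_1,\dots,w_k$ are independent, $\tilde r_k=0$, and $x=Y_k^{-1}\mathbf e_k$. Therefore

$$\|x-x^*\|=|g_k|\,\lambda_{k-1}^{-1/2}. \tag{5.2}$$

The singular value decomposition of $Y_{j-1}$ reduces the computation of $\lambda_j$ to a $2\times2$ problem. It gives $\lambda_j\le\lambda_{j-1}\le1$ and

$$(\lambda_{j-1}-\lambda_j)(1-\lambda_j)=g_j^2\lambda_j .$$

Write $\lambda_{j-1}=(1+q_j)\lambda_j$. Then $g_j^2=q_j(1-\lambda_j)\ge q_j^2/(1+q_j)$, so $q_j\le2|g_j|$. Moreover

$$\phi(\lambda_j)-\phi(\lambda_{j-1})=g_j^2-\big(q_j-\log(1+q_j)\big).$$

Let $T=\sum_{j=2}^{k-1}g_j^2$. Summing shows that $\phi(\lambda_{k-1})\le T$, and hence

$$\sum_{j=2}^{k-1}\log(1+q_j)=-\log\lambda_{k-1}\le1+T .$$

Since $q-\log(1+q)\le\frac q2\log(1+q)$ for $q\ge0$, we obtain

$$T-(1+T)\max_j|g_j|\le\phi(\lambda_{k-1})\le T .$$

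By (5.1), $\phi(\lambda_{k-1})-t\to0$ in probability. By (1.2), $\log\Phi$ is uniformly continuous on $[0,\infty)$. Hence $\lambda_{k-1}^{-1/2}/\Phi(t)\to1$ in probability. The central limit theorem for $g_k/\sigma$ and (5.2) prove (a) for the strategy. Step 1, with $h$ small enough, transfers it to a simulation.

*Step 3: proof of (b).* Choose $z_j=\tilde r_{j-1}/\|\tilde r_{j-1}\|$, where $\tilde r_0=b$. For $j<k$, the vector $w_j=\mathbf e_{j+1}+g_jz_j$ is orthogonal to $w_1,\dots,w_{j-1}$. Thus

$$\|\tilde r_j\|^2=\frac{\|\tilde r_{j-1}\|^2}{1+g_j^2}.$$

By (5.1), $\log\|\tilde r_{k-1}\|^{-2}-t\to0$ in probability. So $\|\tilde r_{k-1}\|<\eta$ with probability tending to one. For $j<k$ we have $x_j\perp x^*$, and therefore $\|x_j-x^*\|>\|x^*\|$ whenever $\|\tilde r_j\|<1$. These strict inequalities persist in Step 1 for small $h$, and a step with limiting residual norm one cannot pass the termination test. This proves (b). □

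**COROLLARY 5.2.** *Let $0<\varepsilon<1$ and $\eta>0$. Let $\ell=\log\min(K_L,\eta^{-2})\to\infty$ and $N_J=\lfloor(1-\varepsilon)K_L/\ell\rfloor$. Let $F(u)=Au-b$ be evaluated exactly, and let $u_0=0$. There are simulations with $\nu=1$ and $\mu=3$ for which, with probability tending to one, the first linear solve succeeds and $\|e_1\|>\|e_0\|$.*

*Proof.* Since $K_L\ge\mathrm e^\ell$, we have $N_J\to\infty$ and $\ell/(1-\varepsilon)\le t=O(\log N_J)$. If $\ell=\log\eta^{-2}$, use Theorem 5.1(b). If $\ell=\log K_L$, use Theorem 5.1(a), noting that $\sigma\Phi(t)\ge K_L^{-1/2}\mathrm e^{t/2}\to\infty$. □

The growth like $\sqrt{K_L\tau}$ in (3.7) is also necessary. The errors $\xi_j=g_jb$ satisfy (3.2) with $\tau=1/N_J$. For $j<k$ they give $\|\tilde r_j\|^{-2}=1+\sum_{i\le j}g_i^2$, while $\|x_j-x^*\|\ge1$.

### 5.2. A Linear Simulation.

The functions $B$ above are nonlinear in $v$, as [17] permits. Exponential accumulation also occurs when every product is an exact product with a fresh random matrix.

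**PROPOSITION 5.3.** *Let $\alpha>0$. There are a permutation matrix $A$, a unit vector $b$, and a random matrix $\Delta$ such that the products $(A+\Delta)v$ satisfy (3.1) with $\mu=3$ and*

$$\sigma^2=\alpha^2\Big[1+\big(\sqrt{1+\alpha^2}+\alpha^2\sqrt k\big)^2\Big].$$

*If each product uses an independent copy of $\Delta$, then at every step $j\le k$, and for every outcome, $\|\tilde r_j\|=(1+\alpha^2)^{-j/2}$ and $\|x_j-x^*\|\ge\|x^*\|$.*

*Proof.* Take an orthonormal basis $f_{j,S}$, with $1\le j\le k+1$ and $S\subset\{1,\dots,k\}$. Let $A$ increase $j$ by one cyclically, and let $b=f_{1,\emptyset}$. Then $x^*=f_{k+1,\emptyset}$. For $j\le k$ and $S\subset\{1,\dots,j-1\}$, set

$$B_jf_{j,S}=f_{j+1,S\cup\{j\}}+p_S-\alpha^2\sum_{\max S<i<j}f_{i+1,S\cup\{i\}} .$$

Here $\max\emptyset=0$ and $p_\emptyset=\sqrt{1+\alpha^2}\,b$. For nonempty $S$, $p_S=-f_{i+1,S\setminus\{i\}}$ with $i=\max S$. Let $B_j$ vanish on the other basis vectors.

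Each of the three terms sends distinct sets $S$ to orthogonal vectors, and the range of the first is orthogonal to those of the other two. So $\|B_j\|\le\sigma/\alpha$. Let $\Delta=\alpha\sum_j\pm B_j$, with independent fair signs. The $B_j$ are supported on mutually orthogonal subspaces, so $E\|\Delta v\|^2\le\sigma^2$ for unit $v$. As for any sum with independent signs, $E\|\Delta v\|^4\le3(E\|\Delta v\|^2)^2$.

Let $g_j=\pm\alpha$ be the coefficient of $B_j$ in the $j$th product. Define

$$\psi_j=\sum_{S\subset\{1,\dots,j-1\}}\Big(\prod_{i\in S}g_i\Big)f_{j,S},\qquad z_j=\sqrt{1+\alpha^2}\,b-\sum_{i<j}g_i\psi_{i+1}.$$

Using $g_i^2=\alpha^2$, we find

$$(A+g_jB_j)\psi_j=\psi_{j+1}+g_jz_j .$$

The $\psi_j$ are orthogonal and $z_j\in\operatorname{span}(\psi_1,\dots,\psi_j)$. Hence $v_j=\psi_j/\|\psi_j\|$ and $x_j\perp x^*$.

Finally, $\|z_i\|^2=\|\psi_{i+1}\|^2=(1+\alpha^2)^i$. It follows that $z_{j+1}$ is orthogonal to $\psi_{i+1}+g_iz_i$ for all $i\le j$. So $\tilde r_j$ is the projection of $b$ onto the span of $z_{j+1}$, and its norm is $(1+\alpha^2)^{-j/2}$. □

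When $k\alpha^4\to0$, the proposition gives $\log\|\tilde r_k\|\sim-t/4$. This is half the exponent in Theorem 5.1(b). We do not know the best exponent for linear simulations.

## 6. Conclusions.

Under a fourth moment bound, unbiased errors in the Jacobian-vector products do not accumulate in unrestarted GMRES while $K_L\sigma^2$ is small. After that, their worst-case effect grows like $\exp(K_L\sigma^2/2)$, which leads to the threshold (1.3). A common bound of small trace on the covariances replaces this growth by a square root, and that factor multiplies only the computed residual.

In both settings noise can lower the computed residual without improving the step. A long linear iteration should therefore be paired with a small forcing term. We have not treated restarts or the effect of the noise on the number of iterations that GMRES needs.
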